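# WEBER CORRESPONDENCE ANALYSIS: WHEN THE SOLUTION IGNORES THE DATA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Correspondence analysis draws the bipartite graph of a non-negative $n\times m$ table $W$. The rows (*objects*) receive points $x_i\in\mathbb R^p$, the columns (*categories*) receive points $y_j\in\mathbb R^p$, and the weighted sum of squared edge lengths is minimized [Gifi, 1990]. The normalization is $u'X=0$ and $X'X=I$, where $u$ denotes a vector of ones. *Weber correspondence analysis* (WCA), which goes back to Heiser [1987], keeps the normalization and drops the squares. Its loss is

$$\sigma(X,Y)=\sum_{i=1}^n\sum_{j=1}^m w_{ij}\|x_i-y_j\|.$$

In the *indicator case*, $W$ is binary and records one category of each of $M\ge2$ variables for every object.

De Leeuw and Michailidis [2003] proved that for $p=1$ the objects occupy two points, and left two statements unproved. The first, supported by the computations of Michailidis and de Leeuw [2005], is that the objects occupy $p+1$ points in dimension $p$. The second is that for large $n$ the solution nearly always fails to depend on the data.

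We give conditions under which both statements hold exactly, with $p$ allowed to grow in proportion to $n$. Say that WCA *collapses* in dimension $p$ if the minimum is attained by putting all categories, and all but $p$ objects, at a single point. In the indicator case every choice of the $p$ exceptional objects is then optimal, so the drawing carries no information. Our results are as follows.

1. We define an index $\gamma_p$ from the splits of the categories into two groups. For any non-negative table and $p\le\theta n$, with $\theta<1/2$, WCA collapses once $\gamma_p$ exceeds a constant depending only on $\theta$. Every solution then has exactly $p+1$ points, and the set of solutions depends only on the row sums (Theorem 5).

2. In the indicator case, with $p\le n/2$, collapse implies $\gamma_p\ge1/(15M^2)$. Thus for fixed $M$ the criterion is necessary as well as sufficient, up to its constant (Theorem 7).

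3. For indicator tables with $M\ge4$ and $p\le n/12$ that satisfy a connectivity condition, the threshold is exact. If $s$ is the size of the smallest category, WCA collapses if and only if
$$s\ \ge\ p+\sqrt{\frac{np}{n-p+1}}\tag{1}$$
(Theorem 9).

4. In large samples from a fixed connected population having a category of probability below $1/2$, WCA collapses in every dimension up to a positive fraction of $n$. We locate the transition to within $O(\sqrt n)$. For fixed $p$ and a fixed number $M\ge4$ of independent uniform variables with many categories, we find the sharp sample-size threshold (Section 7).

The main tool is a Sobolev inequality for orthonormal systems, of the kind introduced by Lieb and Thirring [1976]. Its proof combines the coarea argument of Federer and Fleming [1960] with test functions on disjoint balls. The latter device, and the observation that orthonormal coordinates cannot put much mass in one direction, are familiar from higher-order Cheeger inequalities [Lee et al., 2014; see Li, 2026, for the sharp form]. Those inequalities estimate optimal values up to a factor. Here such an estimate is used only for error terms, and the minimum and minimizers are found exactly.

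## 2. Problem Formulation

Throughout, $W$ has no zero rows or columns, $m\ge2$, and $1\le p<n$. The loss is translation invariant, so we also call translates of normalized configurations feasible. Put

$$\ell=\sqrt{1+\frac1{n-p}},\qquad \lambda=\frac n{n-p},\qquad G=I_p+\frac{uu'}{n-p}.$$

Then $G$ has diagonal entries $\ell^2$, $Gu=\lambda u$, and $I\preceq G\preceq\lambda I$. The letter $J$ always denotes a set of $p$ objects, and $R$ its complement.

**Lemma 1.** *Suppose $\sum_{i\in R}x_i=0$, and let $S=\sum_{i\in R}x_ix_i'$. The configuration is feasible if and only if $S\preceq I$ and the rows in $J$ form a matrix*

$$X_J=G^{1/2}U(I-S)^{1/2}\tag{2}$$

*with $U$ orthogonal. In that case $a_i=\|x_i\|$ is at most $1$ on $R$ and at most $\ell$ on $J$, and*

$$\sum_{k\in J}(\ell^2-a_k^2)\le\lambda\operatorname{tr}S,\qquad X_J'X_J\preceq\lambda I.\tag{3}$$

*Proof.* The scatter matrix about the centroid of all objects is
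$$S+X_J'(I-uu'/n)X_J=S+X_J'G^{-1}X_J.$$
Setting it equal to $I$ gives (2). The bounds follow from $x_ix_i'\preceq S$ on $R$ and from $X_JX_J'=G-G^{1/2}USU'G^{1/2}$. □

A feasible configuration is *collapsed*, and *isolates* $J$, if all $y_j$ and all $x_i$ with $i\in R$ coincide. By Lemma 1 it has exactly $p+1$ distinct points, and its loss is $\ell\sum_{k\in J}w_{k\bullet}$, where a bullet denotes summation. In the indicator case this is $Mp\ell$.

Let $q_{ij}=w_{ij}/w_{i\bullet}$ be the row profiles, and give category $j$ the mass $\mu_j=q_{\bullet j}$. The total mass is $n$. A *split* is a non-empty proper subset $A$ of the categories. Put $\alpha_i=\sum_{j\in A}q_{ij}$, and say that object $i$ *straddles* the split if $0<\alpha_i<1$. Define

$$v(A)=\min\{\mu(A),\,n-\mu(A)\},\qquad h_J(A)=\sum_{i\in R}\min(\alpha_i,1-\alpha_i),$$

$$\gamma(J)=\min_A\frac{h_J(A)}{\sqrt{p+v(A)}},\qquad \gamma_p=\min_J\gamma(J).$$

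Thus $\gamma_p$ measures how firmly the categories hold together after any $p$ objects are deleted. Since $h_J(A)\le v(A)\le n/2$, for $p\le n/2$ we have

$$\gamma(J)\le\sqrt{|R|},\qquad \gamma(J)\sqrt p\le|R|.\tag{4}$$

Finally, write

$$d_i=\sum_jq_{ij}\|x_i-y_j\|,\qquad \bar y_i=\sum_jq_{ij}y_j,\qquad D=D(X,Y)=\sum_{i\in R}d_i.$$

Then $\sigma=\sum_iw_{i\bullet}d_i$ and $\|x_i-\bar y_i\|\le d_i$.

## 3. Bounding Y

In this section $p\le n/2$, the set $J$ is fixed, and $\gamma=\gamma(J)>0$. We show that $D$ controls the spread of the categories. For real scores let $\|y\|_\mu^2=\sum_j\mu_jy_j^2$.

**Lemma 2.** *Let $x,y$ be real scores and let $y_0$ be a $\mu$-median of $y$. Then $\|y-y_0\|_\mu\le D/\gamma$. If $\sum_Rx_i=0$, then also*

$$\|y\|_\mu\le\frac{4D}\gamma,\qquad \max_j|y_j|\le\frac{2D}{\gamma\sqrt p}.$$

*Proof.* Let $A_t=\{j:y_j>t\}$. Writing each $|x_i-y_j|$ as an integral over thresholds gives $D\ge\int h_J(A_t)\,dt$, where $t$ runs over the range of $y$. Hence that range has length at most $D/(\gamma\sqrt p)$. Minkowski's inequality gives

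$$\|y-y_0\|_\mu\le\int\sqrt{v(A_t)}\,dt\le D/\gamma.$$

Now suppose $\sum_Rx_i=0$, and let $c$ be the mean of $\bar y_i$ over $R$. Then $|c|\le D/|R|$, and $c$ lies between the extreme values of $y$. With (4) this bounds $\max|y_j|$. By Jensen's inequality, $|c-y_0|\le\|y-y_0\|_\mu/\sqrt{|R|}$. So (4) gives $|y_0|\le2D/(\gamma\sqrt{|R|})$, and therefore $\|y\|_\mu\le(1+2\sqrt2)D/\gamma$. □

The next bound is linear in $D$, and its constant does not depend on the dimension.

**Lemma 3.** *Let $(X,Y)$ be any configuration with $\sum_Rx_i=0$, and let $\omega_1,\dots,\omega_p$ be the eigenvalues of $\Sigma=\sum_j\mu_jy_jy_j'$. Then*

$$\sum_k\min(1,\omega_k)\le156\,D/\gamma.$$

*Proof.* Multiply all points by $\omega_k^{-1/2}$ along each eigenvector with $\omega_k>1$. This does not increase $D$. We may therefore assume $\Sigma\preceq I$, and must bound $\sum_j\mu_j\|y_j\|^2$.

All balls below are open. For $y_j\ne0$, the points of $B(y_j,\|y_j\|/2)$ have component at least $\|y_j\|/2$ along $y_j$. Since $\Sigma\preceq I$,

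$$\mu\big(B(y_j,\|y_j\|/2)\big)\le4/\|y_j\|^2.\tag{5}$$

First consider the categories for which this ball has mass above $n/2$. By (5) they contribute at most $8$ to the sum. They also contribute at most $\operatorname{tr}\Sigma$, which is at most $16D^2/\gamma^2$ by Lemma 2 in each coordinate and Minkowski's inequality. Taking the geometric mean of these bounds, their contribution is at most $12D/\gamma$.

For each other category with $y_j\neq0$, choose $r_j\in(0,\|y_j\|/2]$ to maximize $r/\sqrt{\mu(B(y_j,r))}$, and let $B_j=B(y_j,r_j)$. Maximality and (5) give

$$\frac{r_j}{\sqrt{\mu(B_j)}}\ge\frac{\|y_j\|^2}4,\qquad \mu\big(B(y_j,r_j/4)\big)\ge\frac{\mu(B_j)}{16}.$$

Let $\psi_j(z)=(r_j/2-\|z-y_j\|)_+$. Points of $B_j$ have norm at most $\frac32\|y_j\|$, so

$$\|\psi_j(Y)\|_\mu\ge\frac{r_j\sqrt{\mu(B_j)}}{16}\ge\frac{\|y_j\|^2\mu(B_j)}{64}\ge\frac1{144}\sum_{y_l\in B_j}\mu_l\|y_l\|^2.$$

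Go through these categories in order of decreasing $r_j$, keeping $B_j$ if $y_j$ lies in no ball kept earlier. The kept balls cover all these categories. Their concentric balls of half the radius are disjoint, which implies

$$\sum_{j\text{ kept}}|\psi_j(z)-\psi_j(z')|\le\|z-z'\|.$$

Each $\psi_j(Y)$ has median zero. Lemma 2, applied to the scores $(\psi_j(X),\psi_j(Y))$ and summed over the kept $j$, gives $\sum\|\psi_j(Y)\|_\mu\le D/\gamma$. Thus these categories contribute at most $144D/\gamma$. □

## 4. The (p+1)-Point Result

Take any feasible configuration. Let $J$ consist of $p$ objects farthest from the centroid, and move the origin to the mean of $R$. For $k\in J$ and $i\in R$ define

$$b_k=\max_j|\langle x_k,y_j\rangle|,\qquad \hat d_k=\min\Big\{\ell,\ \min_j\|x_k-y_j\|\Big\},\qquad \xi_i=\frac{\langle x_i,x_i-\bar y_i\rangle_+}{d_i},$$

with $\xi_i=0$ if $d_i=0$. Note that $\hat d_k\le d_k$ and $0\le\xi_i\le a_i\le1$.

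Compared with a collapsed configuration, the objects in $R$ pay an extra $D$. The next lemma bounds what the objects in $J$ can save in return.

**Lemma 4.** *Suppose $p\le n/2$ and $\varepsilon=156/\gamma(J)\le1/16$. Then, for an absolute constant $c$,*

$$\sum_Jb_k\le\varepsilon D,\tag{6}$$

$$\operatorname{tr}S\le\sum_R\xi_id_i+c\,\varepsilon^{1/3}D,\tag{7}$$

$$\sum_J\hat d_k\ge p\ell-\lambda\sum_R\frac{\xi_i}{1+\xi_i}\,d_i-c\,\varepsilon^{1/3}D.\tag{8}$$

*Proof.* Lemma 2 gives $b_k\le2D(Xx_k,Yx_k)/(\gamma(J)\sqrt p)$. By (3) and Cauchy–Schwarz, $\sum_J|\langle x_k,z\rangle|\le\sqrt{2p}\,\|z\|$ for every $z$. Applying this to each edge proves (6).

Let $P$ be the projection on the eigenvectors of $\Sigma$ with eigenvalue above $1$, and let $Q=I-P$. Put $\beta_i=\|Px_i\|$. By Lemma 3, $S\preceq I$, and Jensen's inequality,

$$\sum_R\beta_i^2\le\operatorname{rank}P\le\varepsilon D,\qquad \sum_R\|Q\bar y_i\|^2\le\operatorname{tr}Q\Sigma\le\varepsilon D.$$

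For $i\in R$ we have $a_i^2-\xi_id_i=\min\{a_i^2,\langle x_i,\bar y_i\rangle\}$, and

$$\langle x_i,\bar y_i\rangle=\langle x_i,Q\bar y_i\rangle+\beta_i^2+\langle Px_i,\bar y_i-x_i\rangle.$$

Since $a_i\le1$ and $\min(1,t)\le t^{2/3}$ for $t\ge0$, it follows that

$$a_i^2-\xi_id_i\le a_i\|Q\bar y_i\|+\beta_i^2+(\beta_id_i)^{2/3}.$$

Summing and using Hölder's inequality, we obtain

$$\operatorname{tr}S\le\sum_R\xi_id_i+\sqrt{\varepsilon D\operatorname{tr}S}+\varepsilon D+\varepsilon^{1/3}D.$$

As $\xi_i\le1$, this first shows $\operatorname{tr}S\le4D$, and then gives (7).

For (8), let $a=\max_Ra_i$. In normalized coordinates the mean of $R$ has norm at most $|R|^{-1/2}$. The choice of $J$ and (4) therefore give $a_k\ge a-\varepsilon$ for $k\in J$.

Put $t_k=1/\max(a_k,\sqrt\varepsilon)$. Taking the inner product of $x_k-y_j$ with $t_kx_k$, a vector of norm at most one, shows that

$$\hat d_k\ge t_ka_k^2-b_k/\sqrt\varepsilon.$$

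Moreover,

$$\ell-t_ka_k^2\le\frac{\ell^2-a_k^2}{1+a-2\sqrt\varepsilon}.$$

Indeed, if $a_k\ge\sqrt\varepsilon$, the left side equals $(\ell^2-a_k^2)/(\ell+a_k)$. Otherwise it is at most $\ell^2-a_k^2$, and the denominator on the right lies in $[1/2,1]$. By (3) and (6),

$$\sum_J\hat d_k\ge p\ell-\frac{\lambda\operatorname{tr}S}{1+a-2\sqrt\varepsilon}-\sqrt\varepsilon D.$$

Now insert (7) and use $\xi_i\le a$. □

**Theorem 5.** *For each $\theta<1/2$ there is a constant $C_\theta$ with the following property. If $p\le\theta n$ and $\gamma_p\ge C_\theta$, then the solutions of WCA are precisely the collapsed configurations that isolate $p$ objects with the smallest row sums.*

*Proof.* In (8) we have $\xi_i/(1+\xi_i)\le1/2$ and $\lambda\le1/(1-\theta)<2$. Thus

$$\sum_{i=1}^nd_i\ge p\ell+\Big(1-\frac\lambda2-c\,\varepsilon^{1/3}\Big)D,\tag{9}$$

and the coefficient of $D$ is positive when $C_\theta$ is large. Hence $\sum_id_i\ge p\ell$, and equality forces $D=0$. In that case Lemma 2 gives $Y=0$, and so $x_i=0$ on $R$. This settles the case of equal row sums.

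Next let $T$ be a set of $r<p$ objects. Project the normalized configuration on a subspace of dimension $p-r$ orthogonal to the $x_i$ with $i\in T$. The other $n-r$ objects then form a normalized configuration, and no distance has increased.

The table without the rows in $T$ has no zero column, and its index in dimension $p-r$ is at least $\gamma_p$. The value of $\ell$ is unchanged, and $p-r\le\theta(n-r)$. So (9) gives $\sum_{i\notin T}d_i\ge(p-r)\ell$. With $T_t=\{i:w_{i\bullet}\le t\}$, we find

$$\sigma=\int_0^\infty\sum_{i\notin T_t}d_i\,dt\ \ge\ \ell\int_0^\infty(p-|T_t|)_+\,dt.$$

The last integral is the sum of the $p$ smallest row sums, so the stated configurations are optimal. For small $t$ the set $T_t$ is empty. Equality therefore requires $\sum_id_i=p\ell$, and hence a collapsed configuration. □

Making the loss more resistant to outliers does not help.

**Corollary 6.** *Suppose the row sums are equal, $p\le n/4$, and $\gamma_p$ exceeds a suitable absolute constant. Let $\phi$ be concave and non-decreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi\not\equiv0$. Then the normalized minimizers of $\sum w_{ij}\phi(\|x_i-y_j\|)$ are precisely the collapsed configurations.*

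*Proof.* Projecting the $y_j$ on the convex hull of the objects does not increase the loss. All edges then have length at most $\sqrt2$. We have $\phi(d)\ge\min(d,\ell)\phi(\ell)/\ell$, and $\min(d,\ell)\ge d/\sqrt2$ for $d\le\sqrt2$. Taking the row sums to be one, (8) bounds the loss below by

$$\frac{\phi(\ell)}\ell\Big(\sum_J\hat d_k+\frac D{\sqrt2}\Big)\ge p\,\phi(\ell)+\frac{\phi(\ell)}\ell\Big(\frac1{\sqrt2}-\frac23-c\,\varepsilon^{1/3}\Big)D.$$

Thus collapsed configurations are optimal, and every minimizer is collapsed after the projection. Each category has positive weight on $R$. If one had been away from the common point before the projection, the projection would have strictly lowered the loss. □

## 5. The Converse

**Theorem 7.** *In the indicator case, collapse in dimension $p$ implies $\gamma_p>0$. If moreover $p\le n/2$, it implies $\gamma_p\ge1/(15M^2)$.*

*Proof.* Fix a split $A$. Let $J$ consist of $p$ objects with the largest values of $\min(\alpha_i,1-\alpha_i)$, so that $h=h_J(A)$ is as small as possible. Let $\beta$ be the mean of $\alpha_i$ over $R$, and put

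$$V=\sum_R(\alpha_i-\beta)^2,\qquad H=|R|\beta(1-\beta),\qquad F=\|\alpha_J-\beta u\|.$$

Then $0\le H-V=\sum_R\alpha_i(1-\alpha_i)\le h$.

For a unit vector $e$ and a number $\delta>0$ with $V\delta^2\le1$, set

$$y_j=\delta(1_A(j)-\beta)e,\qquad x_i=\delta(\alpha_i-\beta)e\quad(i\in R).$$

Complete the configuration by (2). The vector $f=Ue$ can be any unit vector. We have $D\le2\delta h$, and

$$\sum_{k\in J}\sum_jq_{kj}\|x_k-y_j\|^2=p\ell^2-\delta^2(Vf'Gf-T)-2\delta\sqrt{1-V\delta^2}\,(\alpha_J-\beta u)'G^{1/2}f,$$

where

$$T=p\beta(1-\beta)+(1-2\beta)\sum_J(\alpha_k-\beta)\le(\lambda-1)H+\sqrt p\,F.$$

Collapse means that this configuration has loss at least $Mp\ell$. Applying $d\le\ell+(d^2-\ell^2)/(2\ell)$ to the edges at $J$, we get

$$\delta(Vf'Gf-T)+2\sqrt{1-V\delta^2}\,(\alpha_J-\beta u)'G^{1/2}f\le4\ell h.$$

Let $\delta\to0$ and optimize $f$. This gives $F\le2\ell h\le3h$. Next take $\delta=V^{-1/2}$ and $f=u/\sqrt p$. This gives $\lambda V-T\le6h\sqrt H$, which also holds if $V=0$. Combining the bounds,

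$$F\le3h,\qquad H\le h\big(\lambda+3\sqrt p+6\sqrt H\big).\tag{10}$$

If $h=0$, then $F=H=0$, so the $\alpha_i$ are all $0$ or all $1$. This is impossible for a split. Hence $h>0$, which proves the first claim.

It follows that every object in $J$ straddles $A$, so $1/M\le\alpha_k\le1-1/M$ on $J$. Suppose $p\le n/2$. Replacing $A$ by its complement if necessary, assume $\beta\le1/2$. Then

$$\sqrt p/M\le\|\alpha_J\|\le F+\beta\sqrt p\le3h+\sqrt H.$$

Since $\lambda\le2\sqrt p$ and $M\ge2$, (10) yields $H\le15Mh^2+8Mh\sqrt H$. Thus $\sqrt H\le9Mh$ and $\sqrt p\le11M^2h$. Finally,

$$v(A)\le n\beta+\sqrt p\,F\le4H+3h\sqrt p\le357M^2h^2.$$

Therefore $p+v(A)\le225M^4h^2$. □

Let $\kappa$ be the least number of objects straddling a split. It is the minimum cut of a hypergraph, and can be computed in polynomial time [Queyranne, 1998].

**Corollary 8.** *In the indicator case, WCA collapses if $p\le\theta n$ and $p\le\kappa-C_\theta M\sqrt n$ for some $\theta<1/2$. It does not collapse if $p\ge\kappa$, or if $\kappa-\sqrt\kappa/(8M^{5/2})<p\le n/2$.*

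*Proof.* For the first claim, use $h_J(A)\ge(\kappa-p)/M$ and $p+v(A)\le n$ in Theorem 5. A split attaining $\kappa$ has $v(A)\ge\kappa/M$ and $\min_Jh_J(A)\le(\kappa-p)_+/2$. The other claims now follow from Theorem 7. □

## 6. The Exact Threshold

When the weak splits come from single categories, the constants can be removed. Call an indicator table *regular* in dimension $p$ if the following holds. For every $J$ there is a family of categories, possibly empty and with no two sharing an object, whose removal leaves a table with $\gamma(J)\ge C_0$. Profiles and masses are recomputed after the removal, and $C_0$ is a sufficiently large absolute constant.

**Theorem 9.** *Let $M\ge4$ and $p\le n/12$, and let the indicator table be regular in dimension $p$. Then WCA collapses if and only if the smallest category size $s$ satisfies (1). In that case every optimal $X$ is the $X$ of a collapsed configuration.*

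*Proof.* Suppose (1) fails. If $s\le p$, then $\kappa\le p$ and Corollary 8 applies. Otherwise isolate $p$ objects of the smallest category, with the remaining points at the origin. Move that category in the direction of $\sum_Jx_k$. The one-sided derivative of the loss is

$$s-p-\frac{\sqrt{u'Gu}}\ell=s-p-\sqrt{\frac{np}{n-p+1}}<0.$$

So WCA does not collapse.

Now suppose (1) holds. Take a feasible configuration, choose $J$ and the origin as in Section 4, and remove the family given by regularity. The quantities $d_i,\bar y_i,D,b_k,\xi_i$ now refer to the reduced table, and Lemma 4 applies to them.

Let $j$ be a removed category, with members $J_j\subseteq J$ and $R_j\subseteq R$. Put $\zeta=\sum_{J_j}x_k/\ell$. By (2), $\zeta=(I-S)^{1/2}\zeta_0$, where

$$\|\zeta_0\|^2\le\frac{\lambda p}{\ell^2}=\frac{np}{n-p+1}\le(s-p)^2\le|R_j|^2.$$

Give each $k\in J_j$ the vector $x_k/\ell$, and each $i\in R_j$ the vector $-\zeta/|R_j|$. These vectors have norm at most one and sum to zero. Hence, wherever $y_j$ lies,

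$$\sum_iw_{ij}\|x_i-y_j\|\ge\sum_{J_j}\frac{a_k^2}\ell-\frac1{|R_j|}\sum_{R_j}\langle\zeta,x_i\rangle.$$

Write $x_i=\bar y_i+(x_i-\bar y_i)$. We have $\langle\zeta,\bar y_i\rangle\le\sum_{J_j}b_k$. Because $S\succeq x_ix_i'$, we also have

$$\frac{\langle\zeta,x_i-\bar y_i\rangle}{|R_j|}\le\|(I-S)^{1/2}(x_i-\bar y_i)\|\le d_i\sqrt{1-\xi_i^2}.$$

So the loss of category $j$ is at least

$$\sum_{J_j}\Big(\frac{a_k^2}\ell-b_k\Big)-\sum_{R_j}d_i\sqrt{1-\xi_i^2}.$$

An object in a removed category contributes $(M-1)d_i$ to the reduced loss. Every other object contributes $Md_i$, and $d_k\ge a_k^2/\ell-b_k$ for $k\in J$. Altogether,

$$\sigma\ge(M-1)\Big(\sum_Jd_k+D\Big)+\sum_J\Big(\frac{a_k^2}\ell-b_k\Big)-\sum_Rd_i\sqrt{1-\xi_i^2}.$$

By (3), $\sum_Ja_k^2/\ell\ge p\ell-\lambda\operatorname{tr}S$. Lemma 4 therefore gives, with $c'$ absolute,

$$\sigma-Mp\ell\ge\sum_R\big(g_M(\xi_i)-c'M\varepsilon^{1/3}\big)d_i,$$

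where

$$g_M(\xi)=(M-1)\Big(1-\frac{\lambda\xi}{1+\xi}\Big)-\lambda\xi-\sqrt{1-\xi^2}.$$

Use $\lambda\le12/11$ and $\xi/(1+\xi)\le(1+\xi)/4$. On $[0,1]$ we obtain

$$g_4(\xi)\ge\frac{24}{11}-\frac{21}{11}\xi-\sqrt{1-\xi^2}\ge\frac{24-\sqrt{562}}{11}>\frac1{50}.$$

Each further variable adds at least $5/11$, so $g_M\ge M/200$. For large $C_0$ we conclude that $\sigma\ge Mp\ell+MD/400$. Thus WCA collapses, and every minimizer has $D=0$. By Lemma 2, its objects in $R$ coincide. □

The restriction to four or more variables has a simple cause. With $M=3$ and $p=1$, a category of size two satisfies (1). Splitting off that pair costs at most $4\sqrt{n/(2(n-2))}$, which is below $3\ell$ for large $n$.

## 7. Specific Sampling Models

### 7.1. A fixed population

Draw objects independently from a fixed distribution of $M$ categorical variables, with every category of positive probability. Let $\pi$ be the least probability of straddling a split. The population is *connected* if $\pi>0$. Also, $\pi<1/2$ whenever some category has probability below $1/2$.

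**Corollary 10.** *Suppose $0<\pi<1/2$. Almost surely $\kappa/n\to\pi$, and the following hold for all large $n$.*

*(a) WCA collapses for all $p\le\kappa-C\sqrt n$ and for no $p\ge\kappa-c\sqrt n$. The constants $c,C>0$ depend only on the population.*

*(b) Suppose also that $M\ge4$, $\pi<1/12$, and every split attaining $\pi$ separates one category from all the others. Then, simultaneously for all $p$, WCA collapses if and only if (1) holds.*

*Proof.* There are finitely many splits, so the strong law and Corollary 8 give (a).

For (b), there is $\eta>0$ such that eventually $\kappa=s<n/12$, and every split with at least two categories on each side has at least $s+\eta n$ straddlers. If $p\ge s$, both collapse and (1) fail.

Let $p<s$ and fix $J$. At most one category has fewer than $\eta n/2$ members outside $J$, since two such categories would form a split with fewer than $s+\eta n$ straddlers. Remove that category if it exists. Every split of the reduced table then has at least $\eta n/2$ straddlers outside $J$. Hence $\gamma(J)\ge\eta\sqrt n/(2M)$, and Theorem 9 applies. □

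The condition on splits in (b) holds for independent variables whose smallest category probability $\pi_0$ is below $1/2$. To see this, let $t_k$ be the probability that variable $k$ falls in $A$. If all $t_k$ are $0$ or $1$, every object straddles. Otherwise we may assume $\pi_0\le t_k\le1/2$ for some $k$. For each $l\ne k$ the straddling probability is at least $t_k+t_l(1-2t_k)$. It therefore equals $\pi_0$ only when $A$ is a single category.

### 7.2. Many categories

Let $r_1=2$, and for $p\ge2$ let $r_p$ be the least integer greater than $p+\sqrt p$. For fixed $p$ and large $n$, (1) says that $s\ge r_p$. Categories that do not occur in a sample are omitted.

**Corollary 11.** *Fix $p\ge1$, $M\ge4$ and $t\in\mathbb R$. Draw $n$ objects independently, with $M$ independent variables each uniform on $K$ categories. If $K\to\infty$ and*

$$n/K=\log K+(r_p-1)\log\log K+t+o(1),$$

*then the probability that WCA collapses in dimension $p$ tends to*

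$$\exp\Big(-\frac{Me^{-t}}{(r_p-1)!}\Big).$$

*Proof.* Erdős and Rényi [1961] showed that at this sample size the probability that each of $K$ equally likely cells receives at least $r_p$ objects tends to $\exp(-e^{-t}/(r_p-1)!)$. By independence and Theorem 9, it suffices to prove that the table is regular with probability tending to one.

Put $L=n/K$. Fix a large constant $s_0\ge6M$, and call a category *small* if it has fewer than $s_0$ members. Each of the following holds with probability tending to one.

(i) *Every category has between $1$ and $3L$ members.* This follows from binomial tail bounds, since $r_p\ge2$.

(ii) *No object lies in two small categories, and at most $K^{1/4}$ objects lie in one.* The category of a given object on a given variable is small with probability $K^{-1+o(1)}$, independently over variables. Apply Markov's inequality.

(iii) *For every set $A$ of $a\le\sqrt K$ categories, fewer than $3a$ objects have two or more categories in $A$.* For given $a$, the failure probability is at most

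$$\binom{MK}a\binom n{3a}\Big(\frac aK\Big)^{6a}\le\big(ML^3K^{-1/2}\big)^a.$$

These bounds sum to $o(1)$.

(iv) *Every set $A$ of $a$ categories, with $\sqrt K<a\le MK/2$, has more than $a$ straddlers.* Put $\tau=a/(MK)$. By the inequality of arithmetic and geometric means, an object straddles with probability at least

$$1-\tau^M-(1-\tau)^M\ge(a/K)(1-\tau)^{M-1}.$$

Chernoff's bound and a union bound give, for given $a$, failure probability at most

$$\Big[\frac{e^2L}\tau\exp\big(-L(1-\tau)^{M-1}\big)\Big]^a.$$

If $\tau\le1/(4M)$, the bracket is at most $K^{-1/4+o(1)}$. Otherwise it is at most $4Me^2L\exp(-2^{1-M}L)$. Again the bounds sum to $o(1)$.

Now remove the small categories. Given a split of the rest, let $A$ be the side with fewer categories, say $a$ of them, and let $N$ be the sum of their sizes. Then $v(A)\le N$ and $s_0a\le N\le3La$.

If $a\le\sqrt K$, then by (iii) at least $N-3Ma\ge N/2$ objects have exactly one category in $A$. They straddle in the reduced table, so $h_J(A)\ge(N/2-p)/M$. If $a>\sqrt K$, then (ii) and (iv) give $h_J(A)\ge(a-K^{1/4}-p)/M$. In both cases $h_J(A)\ge C_0\sqrt{p+N}$ for every $J$, provided $s_0$ and then $K$ are large. □

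## 8. Discussion and Concluding Remarks

De Leeuw and Michailidis [2003] attributed the degeneracy of WCA to its normalization, and the proofs show how this happens. A dimension spent on one object costs about $M$. A dimension spent on a split of the categories costs roughly the number of straddlers divided by the square root of the size of the smaller group. In a fixed connected population the second cost grows like $\sqrt n$, however strong the associations are.

Adding dimensions helps only when the isolated objects are numerous enough to remove almost all straddlers of some split. For the populations of Corollary 10 this requires $(\pi+o(1))n$ dimensions. Below that range the $(p+1)$-point property holds exactly, and the set of solutions does not depend on the sample.

We have not optimized $C_\theta$ or $C_0$, and the theorems do not settle the small examples of the 2003 paper. The best dependence on $M$ in the criterion remains open, as does a converse for general weights. We also make no claim about the number of distinct points in a solution once collapse has ceased.
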